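\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{The Exact Limit of Polynomial-Time Strategies for the Affine Matrix Rank Minimization Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The affine matrix rank minimization (AMRM) problem asks for an element of least rank in an affine space of real $m\times n$ matrices, $m\leq n$. It is NP-hard, and many convex and nonconvex surrogates have been designed in the hope of reaching at least a matrix of low rank. In this paper, we determine what any polynomial-time strategy can guarantee. Firstly, for every $\eta>0$ and with $n\leq m^{1+\eta}$, it is NP-hard to decide whether some feasible matrix has rank at most $m^{\eta}$ or every feasible matrix has full rank. For square matrices, it is NP-hard to distinguish minimum rank one from minimum rank at least $n^{1-\eta}$. Secondly, assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, minimum rank at most $r(m)$ can be distinguished in polynomial time from minimum rank above $m-s(m)$ if and only if both $r$ and $s$ are bounded. In particular, the best approximation ratio is $m-O(1)$, even when a rank-one solution is promised. The main reduction combines Hankel matrices with a free group of M\"obius maps and does not use the PCP theorem.
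\end{abstract}

\begin{IEEEkeywords}
Affine matrix rank minimization problem, Nonconvex surrogate, Hardness of approximation, Hankel matrix, Free group.
\end{IEEEkeywords}

\section{Introduction}\label{section1}
Low-order system realization, collaborative filtering and many other tasks \cite{fazel,recht} lead to the affine matrix rank minimization problem
\begin{equation}\label{amrm}
(\mathrm{AMRM})\quad \min_{X\in\mathbb{R}^{m\times n}}\rank(X)\quad\mathrm{s.t.}\quad\mathcal{A}(X)=b,
\end{equation}
where $\mathcal{A}:\mathbb{R}^{m\times n}\to\mathbb{R}^{d}$ is linear, $b\in\mathbb{R}^{d}$ and $m\leq n$. We write $\opt$ for its optimal value. The problem is NP-hard \cite{natarajan,buss}, so the rank is usually replaced by a surrogate. The nuclear norm is the standard convex choice \cite{fazel,recht}. Among the nonconvex choices, Cui, Peng, Li, Jia and Wen \cite{cui} proposed
\begin{equation}\label{tl}
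TL_{\alpha}^{\epsilon}(X)=\sum_{i=1}^{m}\frac{\sigma_{i}(X)^{1/2}}{(\sigma_{i}(X)+\epsilon)^{1/2-\alpha}},
\end{equation}
which tends to $\rank(X)$ as $\epsilon,\alpha\to0$. They studied the problem
\begin{equation}\label{tlamrm}
(\mathrm{TLAMRM})\quad \min_{X}\ TL_{\alpha}^{\epsilon}(X)\quad\mathrm{s.t.}\quad\mathcal{A}(X)=b
\end{equation}
under a restricted isometry property (RIP), and gave a thresholding algorithm for its regularized form.

Such methods are offered for general $\mathcal{A}$, including the structured maps of control theory, for which no RIP is available. Since (\ref{tl}) approaches the rank, one may hope that a good enough surrogate still leads to a matrix of moderately low rank. Every feasible matrix has rank at most $m$. How far below $m$ can an efficient algorithm be guaranteed to go when a solution of very low rank exists?

Earlier lower bounds leave much room. The diagonal case is the sparsest solution of a linear system. Amaldi and Kann \cite{amaldi} ruled out constant ratios for it unless $\mathrm{P}=\mathrm{NP}$, and the ratio $2^{\log^{1-\eta}n}$ unless NP has quasi-polynomial algorithms. Gap results for the more special matrix completion problem are given in \cite{hardt,chawin}. The closest work known to us is that of Guruswami, Ren and Tang \cite{grt}, on nonzero matrices in a linear space over a finite field. From a 3SAT formula of size $\nu$ they obtain a rank gap of $1$ versus $g$ with matrices of dimension $\nu^{O(\log g)}$, which is polynomial only for constant $g$.

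In this paper, we answer the question for the real problem (\ref{amrm}). For every fixed $\eta>0$ we prove the following.
\begin{itemize}
\item It is NP-hard to distinguish $\opt\leq m^{\eta}$ from $\opt=m$, even for $n\leq m^{1+\eta}$. A similar gap holds for the problem (TLAMRM) with small parameters (Theorem \ref{the2}).
\item For $n\times n$ matrices, it is NP-hard to distinguish $\opt=1$ from $\opt\geq n^{1-\eta}$. Under randomized reductions, it is NP-hard to distinguish $\opt\leq n^{\eta}$ from $\opt\geq n-n^{1/2+\eta}$ (Theorem \ref{the3}).
\item If $\mathrm{FPT}\neq\mathrm{W}[1]$, then $\opt\leq r(m)$ can be distinguished from $\opt>m-s(m)$ in polynomial time exactly when $r$ and $s$ are both bounded (Theorem \ref{the6}).
\end{itemize}

The main reduction places Hankel matrices side by side. If the result is rank deficient, all the blocks are moment matrices of finitely supported distributions. Linear constraints make their masses a circulation on a finite graph whose edges follow a free group of M\"obius maps. Point stabilizers of this group are cyclic, so each component has at most one cycle. Constraints that are checked separately must therefore hold on the same cycle, which spells out a solution of the original problem.

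The tools are classical: Prony's description of singular Hankel matrices, Schottky groups, and Stallings' foldings \cite{stallings}. Moment matrices are used to create rank gaps in \cite{grt}. To our recollection, power-sum constraints also appear in OpenAI's 2026 proof of polynomial-factor hardness for the closest vector and binary nearest codeword problems. No result of these two works is used here.

Section \ref{section2} collects notation and four lemmas. Section \ref{section3} contains the main reduction and the NP-hardness results. Section \ref{section4} treats rank one versus almost full rank. Section \ref{section5} gives the matching algorithm and the classification, and Section \ref{section6} concludes.

\section{Notions and preliminary results}\label{section2}

\subsection{Notions}
We write $[q]=\{1,\dots,q\}$, and $\sigma_{1}(X)\geq\dots\geq\sigma_{m}(X)$ for the singular values of $X$. An instance of the problem (AMRM) has rational data, listed entry by entry in binary, and $L$ denotes its length. We will describe feasible sets as rational linear images of solution sets of rational linear systems. Gaussian elimination turns such a description into a pair $(\mathcal{A},b)$ in polynomial time. If a reduction produces an empty feasible set, we replace it by the single matrix $[I_{m},\mathbf{0}]$.

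\begin{definition}\label{def1}
Let $k,q\geq2$. A \emph{constraint system} $\mathcal{E}$ consists of nonempty sets $E_{ij}\subseteq[q]^{2}$ for $1\leq i<j\leq k$. It is \emph{satisfiable} if some $x\in[q]^{k}$ has $(x_{i},x_{j})\in E_{ij}$ for all $i<j$. We put
$$\mathcal{T}_{ij}=\{(i,j,a',a''):(a',a'')\in E_{ij}\},\qquad\mathcal{T}=\bigcup_{i<j}\mathcal{T}_{ij}.$$
\end{definition}

Satisfiability is NP-hard for $q=3$, since it includes 3-coloring. It also includes the $k$-clique problem on $q$ vertices. Hence, for computable $f$, it cannot be decided in time $f(k)q^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$ \cite{downey}, nor in time $f(k)q^{o(k)}$ unless the exponential time hypothesis (ETH) fails \cite{chen}.

On $\mathbb{P}=\mathbb{C}\cup\{\infty\}$ we use the chordal metric $\chi(\zeta,\zeta')=|\det[v,v']|$, where $v,v'\in\mathbb{C}^{2}$ are unit vectors representing $\zeta,\zeta'$. If $M$ is a $2\times2$ matrix with $|\det M|=1$, then $\|M^{-1}\|_{2}=\|M\|_{2}$, and its M\"obius map is $\|M\|_{2}^{2}$-Lipschitz for $\chi$.

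Let $\mathcal{P}_{D}$ be the space of complex polynomials in $z$ of degree at most $D$. The norm of a polynomial is the Euclidean norm of its coefficients, and linear functionals carry the dual norm. We say that $f\in\mathcal{P}_{D}$ has a zero of order $D-\deg f$ at $\infty$, so a nonzero $f$ has exactly $D$ zeros on $\mathbb{P}$. The space $\mathcal{L}_{D}=\mathrm{span}\{z^{j}:|j|\leq D\}$ is identified with $\mathcal{P}_{2D}$ through multiplication by $z^{D}$, and inherits these conventions.

\begin{definition}\label{def2}
A functional on $\mathcal{P}_{D}$ is \emph{local of order $e$ at $\zeta\in\mathbb{P}$} if it vanishes on every $f\in\mathcal{P}_{D}$ that has a zero of order at least $e$ at $\zeta$.
\end{definition}

\subsection{Preliminary results}
The first two lemmas are a quantitative form of Prony's method.

\begin{lemma}\label{lem1}
Let $e\leq D$, and let $p\in\mathcal{P}_{e}$ have norm one and zeros $u\in\mathbb{P}$ of orders $e_{u}$. Let $\Pi$ be the orthogonal projection onto the functionals on $\mathcal{P}_{D}$ that vanish on $p\mathcal{P}_{D-e}$. Then\\
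(1) $\Pi y=\sum_{u}y[u]$, where $y[u]$ is local of order $e_{u}$ at $u$ and depends linearly on $y$;\\
(2) $\|y-\Pi y\|\leq2^{D}\big(\sum_{\nu=0}^{D-e}|y(z^{\nu}p)|^{2}\big)^{1/2}$.
\end{lemma}

\begin{proof}
The space $p\mathcal{P}_{D-e}$ is the intersection, over $u$, of the spaces of polynomials with a zero of order at least $e_{u}$ at $u$. Its annihilator is the sum of their annihilators. The sum is direct because $\sum_{u}e_{u}=e$. This proves (1).

The Mahler measure $\mathsf{M}$ is multiplicative and satisfies $\mathsf{M}(f)\leq\|f\|\leq2^{\deg f}\mathsf{M}(f)$ \cite{mahler}. Thus $\|g\|\leq2^{D}\|pg\|$ for $g\in\mathcal{P}_{D-e}$. The map $y\mapsto(y(z^{\nu}p))_{\nu}$ is the transpose of multiplication by $p$, so its nonzero singular values are at least $2^{-D}$. Its kernel is the range of $\Pi$, which gives (2).
\end{proof}

\begin{lemma}\label{lem2}
For $i=1,2$, let $y_{i}$ be a sum of local functionals on $\mathcal{P}_{D}$ whose orders add up to $e_{i}$, where $e_{1}+e_{2}\leq D$. Suppose that the points occurring in $y_{1}$ are at distance at least $\rho\in(0,1]$ from those occurring in $y_{2}$. Then
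$$|y_{1}(1)|\leq(4/\rho)^{D^{2}}\|y_{1}+y_{2}\|.$$
\end{lemma}

\begin{proof}
We may assume $e_{1},e_{2}\geq1$. Put $\lambda_{\zeta}=(z-\zeta)/\sqrt{1+|\zeta|^{2}}$ and $\lambda_{\infty}=1$. Let $p_{i}\in\mathcal{P}_{e_{i}}$ be the product of the $\lambda_{\zeta}$ over the points of $y_{i}$, repeated according to the orders. Then $y_{i}$ vanishes on $p_{i}\mathcal{P}_{D-e_{i}}$, and $\|p_{i}\|\leq2^{D}$.

Consider the Sylvester map
$$\mathcal{P}_{e_{2}-1}\times\mathcal{P}_{e_{1}-1}\to\mathcal{P}_{e_{1}+e_{2}-1},\quad(g_{1},g_{2})\mapsto p_{1}g_{1}+p_{2}g_{2}.$$
Its determinant is the resultant, whose modulus is the product of the $e_{1}e_{2}$ distances between the zeros of $p_{1}$ and those of $p_{2}$. This is at least $\rho^{D^{2}}$. By Cramer's rule and Hadamard's inequality, $p_{1}g_{1}+p_{2}g_{2}=1$ has a solution with coefficients of modulus at most $2^{D(D-1)}\rho^{-D^{2}}$. Hence $\|p_{2}g_{2}\|\leq D2^{D^{2}}\rho^{-D^{2}}\leq(4/\rho)^{D^{2}}$. Finally, $y_{1}(1)=y_{1}(p_{2}g_{2})=(y_{1}+y_{2})(p_{2}g_{2})$.
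\end{proof}

For $a\in[q]$ we define three M\"obius maps:
$$S_{a}(z)=z-3a,\qquad F_{a}(z)=3a+1/z,\qquad T_{a}=F_{a}\circ S_{a}^{-1}.$$
The map $T_{a}(z)=3a+1/(z+3a)$ has the integer matrix
\begin{equation}\label{Ma}
M_{a}=\begin{pmatrix}3a&9a^{2}+1\\1&3a\end{pmatrix},
\end{equation}
with $\det M_{a}=-1$ and $\|M_{a}\|_{2}\leq9q^{2}+2$.

\begin{lemma}\label{lem3}
The maps $T_{1},\dots,T_{q}$ freely generate a free group $G$. If $g,h$ are products of the matrices $M_{a}^{\pm1}$ and $\det(gh-hg)=0$, then the corresponding elements of $G$ commute.
\end{lemma}

\begin{proof}
The $2q$ closed unit discs with centers $\pm3a$ are disjoint and miss $0$. The map $T_{a}^{\pm1}$ sends the complement of the disc at $\mp3a$ into the disc at $\pm3a$. So every nonempty reduced word sends $0$ into one of the discs, and is not the identity.

For the second claim, put $g$ in Jordan form. If $g$ is diagonal and not scalar, $\det(gh-hg)$ is a nonzero constant times $h_{12}h_{21}$. If $g$ is a Jordan block, it equals $-h_{21}^{2}$. In both cases, and also when $g$ is scalar, $g$ and $h$ have a common eigenvector. They therefore generate a solvable subgroup of $G$. Subgroups of free groups are free, so this subgroup is cyclic.
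\end{proof}

Consider a finite directed multigraph with edges labeled by $[q]$. Walks, cycles and components ignore directions unless stated otherwise. A walk \emph{reads} an element of $G$: we apply $T_{a}$ on crossing an edge of label $a$ forward, and $T_{a}^{-1}$ on crossing it backward. A \emph{fold} identifies two edges with the same label that have a common tail or a common head, and also identifies their other endpoints. The graph is \emph{folded} if no fold is possible.

\begin{lemma}\label{lem4}
{\rm(see \cite{stallings})} Suppose that such a graph is connected and that the closed walks at some vertex read an abelian subgroup of $G$. Then every folded graph obtained from it by folds has at most one cycle.
\end{lemma}

\begin{proof}
A fold does not change the subgroup that is read, because the two identified vertices were joined by a walk reading the identity. In a folded graph, a walk without backtracking reads a reduced word. The fundamental group of the folded graph is thus isomorphic to the abelian subgroup. Being free, it has rank at most one.
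\end{proof}

\section{Low rank versus full rank in the problems (AMRM) and (TLAMRM)}\label{section3}
In this section, we give the main reduction. Its key feature is that the rank in the satisfiable case does not depend on the number $m$ of rows, which can be chosen freely.

\begin{theorem}\label{the1}
Given a constraint system $\mathcal{E}$ and an integer $m\geq2$, one can compute in time polynomial in $k,q,m$ an instance of the problem (AMRM) with the following properties.\\
(1) $k$ divides $n$, $km\leq n\leq2k^{3}q^{4}m$, and the feasible set has dimension at most $2n$.\\
(2) If $\mathcal{E}$ is satisfiable, there is a feasible $X=[X_{1},\dots,X_{k}]$ whose blocks $X_{l}\in\mathbb{R}^{m\times n/k}$ have rank one and entries in $[0,(7q)^{2qm}]$. In particular, $\opt\leq k$.\\
(3) If $\mathcal{E}$ is not satisfiable, every feasible $X$ satisfies $\sigma_{m}(X)>2^{-64(kqm)^{4}}$. In particular, $\opt=m$.
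\end{theorem}

\begin{proof}
Put $D=2qm$ and $B=kD$, so that $D\geq4q\geq8$ and $B\geq2D$. For a functional $y$ on $\mathcal{L}_{D}$, define the Hankel matrix
$$H(y)=\big(y(z^{\mu+\nu-D})\big)_{0\leq\mu\leq m-1,\ 0\leq\nu\leq2D-m+1}.$$

\emph{Construction.} The unknowns are functionals $y^{\tau}_{l,a}$ on $\mathcal{L}_{D}$ with real values on the monomials, for $\tau\in\mathcal{T}$, $l\in[k]$ and $a\in[q]$. We call $l$ the layer, read modulo $k$, and $a$ the label. For all $\tau$, $l$ and $f\in\mathcal{P}_{D}$ we require
\begin{equation}\label{c1}
\sum_{a}y^{\tau}_{l,a}(f\circ F_{a})=\sum_{a}y^{\tau}_{l+1,a}(f\circ S_{a}).
\end{equation}
For $\tau=(i,j,a',a'')$ we require
\begin{equation}\label{c2}
y^{\tau}_{i,a}=0\ \ (a\neq a'),\qquad y^{\tau}_{j,a}=0\ \ (a\neq a'').
\end{equation}
For all $i<j$, $l$ and $a$ we require
\begin{equation}\label{c3}
\sum_{\tau\in\mathcal{T}_{ij}}y^{\tau}_{l,a}=\sum_{\tau\in\mathcal{T}_{12}}y^{\tau}_{l,a}.
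\end{equation}
The last requirement is
\begin{equation}\label{c4}
\sum_{\tau\in\mathcal{T}_{12}}\sum_{a}y^{\tau}_{1,a}(1)=1.
\end{equation}
A feasible matrix $X$ is obtained from a solution of (\ref{c1})--(\ref{c4}) by writing all the blocks $H(y^{\tau}_{l,a})$ side by side, sorted by layer.

It suffices to impose (\ref{c1}) on monomials $f$. For these, $f\circ F_{a}$ and $f\circ S_{a}$ have integer coefficients and norm at most $(4q)^{D}$. Hence the construction takes polynomial time. We have $n=|\mathcal{T}|kq(2D-m+2)$, and there are $|\mathcal{T}|kq(2D+1)\leq2n$ real unknowns. This proves (1).

\emph{Proof of (2).} Let $x$ satisfy $\mathcal{E}$. Each $T_{a}$ maps $[0,3q+1]$ continuously into itself, so $T_{x_{k}}\circ\dots\circ T_{x_{1}}$ has a fixed point $z_{1}$ in this interval. Put $z_{l+1}=T_{x_{l}}(z_{l})$ and $u_{l}=z_{l}+3x_{l}\in[3,7q]$. Then, cyclically in $l$,
$$F_{x_{l}}(u_{l})=z_{l+1}=S_{x_{l+1}}(u_{l+1}).$$
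For every $\tau$ of the form $(i,j,x_{i},x_{j})$, let $y^{\tau}_{l,x_{l}}$ be evaluation at $u_{l}$. Let all other unknowns be zero. Then (\ref{c1})--(\ref{c4}) hold. Every nonzero entry of $X_{l}$ is a power $u_{l}^{j}$ with $|j|\leq D$, and every column of $X_{l}$ is a multiple of $(1,u_{l},\dots,u_{l}^{m-1})^{\top}$.

\emph{Proof of (3).} Suppose that a feasible $X$ has
$$\sigma:=\sigma_{m}(X)\leq2^{-64(kqm)^{4}}=2^{-4B^{4}}.$$
We show that $\mathcal{E}$ is satisfiable. Put
$$\rho=D^{-27B},\qquad\xi=(16/\rho)^{D^{2}}\sigma.$$
Since $D\leq B/2$, we have $\log_{2}(16/\rho)^{D^{2}}\leq B^{2}+27B^{4}/8$. As $B\geq16$, it follows that
\begin{equation}\label{small}
B\xi<\frac{1}{2Bq^{2}},\qquad q^{3}4^{D}\sigma\leq\frac{1}{2}.
\end{equation}

\emph{Step 1: a weighted graph.} Choose a unit vector $p\in\mathbb{R}^{m}$ with $\|p^{\top}X\|_{2}=\sigma$, and regard it as an element of $\mathcal{P}_{m-1}$. Let $\mathcal{U}\subset\mathbb{P}$ be its set of zeros. The entries of $p^{\top}H(y)$ are the numbers $y(z^{\nu-D}p)$. So Lemma \ref{lem1}, with $2D$ in place of $D$, gives for each unknown $y$
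\begin{equation}\label{prony}
\Pi y=\sum_{u\in\mathcal{U}}y[u],\qquad\|y-\Pi y\|\leq4^{D}\sigma,
\end{equation}
where the orders $e_{u}$ add up to $m-1$.

There are fewer than $D$ points of the form $S_{a}(u)$ or $F_{a}(u)$ with $a\in[q]$ and $u\in\mathcal{U}$. Join two of them when their distance is less than $\rho$, and call the resulting classes \emph{clusters}. Each cluster has diameter at most $D\rho$, and distinct clusters are at distance at least $\rho$.

Let $\Gamma$ have a vertex $(l,C)$ for every layer $l$ and cluster $C$. For every triple $(l,a,u)$ it has an edge of layer $l$ and label $a$. This edge goes from $(l,C)$ to $(l+1,C')$, where $S_{a}(u)\in C$ and $F_{a}(u)\in C'$. The graph has at most $B$ vertices and at most $B$ edges. For each $\tau$, give the edges the complex weights
$$w^{\tau}(l,a,u)=y^{\tau}_{l,a}[u](1).$$
These depend linearly on the functionals, so the analogues of (\ref{c2}) and (\ref{c3}) hold exactly for the weights. The \emph{imbalance} of a vertex is its incoming weight minus its outgoing weight.

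\emph{Step 2: every imbalance of $w^{\tau}$ has modulus at most $\xi$.} Let $y$ be local of order $e\leq D$ at $u$ on $\mathcal{L}_{D}$. We claim that $f\mapsto y(f\circ S_{a})$ is local of order $e$ at $S_{a}(u)$ on $\mathcal{P}_{D}$. For $u\neq0,\infty$ this is clear. For $u=\infty$ it holds because $S_{a}$ preserves degrees. For $u=0$ the functional is zero, since every polynomial, as an element of $\mathcal{L}_{D}$, has a zero of order at least $D$ at $0$. Exchanging $z$ and $1/z$ gives the same claim for $F_{a}$.

Fix $\tau$ and $l$, and define a functional on $\mathcal{P}_{D}$ by
$$\Delta(f)=\sum_{a}(\Pi y^{\tau}_{l,a})(f\circ F_{a})-\sum_{a}(\Pi y^{\tau}_{l+1,a})(f\circ S_{a}).$$
By (\ref{c1}) and (\ref{prony}),
$$\|\Delta\|\leq2q\sqrt{D+1}\,(16q)^{D}\sigma\leq4^{D^{2}}\sigma.$$
By the claim, $\Delta$ is a sum of local functionals at the points $S_{a}(u)$ and $F_{a}(u)$, of total order $2q(m-1)\leq D$. Let $\Delta_{C}$ be the sum of the terms located in a cluster $C$. Then $\Delta_{C}(1)$ is the imbalance of $(l+1,C)$. Lemma \ref{lem2}, applied to $\Delta_{C}$ and $\Delta-\Delta_{C}$, gives $|\Delta_{C}(1)|\leq\xi$.

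\emph{Step 3: the closed walks at any vertex read an abelian group.} Fix a vertex $(l,C)$ and a point $\zeta\in C$. A spanning tree of its component shows that the group is generated by closed walks of length at most $2B$. By (\ref{Ma}), $\|M_{a}^{\pm1}\|_{2}\leq D^{2}$, so each $T_{a}^{\pm1}$ is $D^{4}$-Lipschitz. Also $T_{a}(S_{a}(u))=F_{a}(u)$.

Apply to $\zeta$ the maps read along one of these walks. By induction, after $i$ steps its image is within $(2D^{4})^{i}D\rho$ of every point of the current cluster. The integer matrix $g$ of the whole walk therefore satisfies
$$\|g\|_{2}\leq D^{4B},\qquad\chi(g\zeta,\zeta)\leq D^{10B+1}\rho.$$
For a unit vector $v$ representing $\zeta$, this gives $gv=\gamma_{g}v+v_{g}$ with $|\gamma_{g}|\leq D^{4B}$ and $\|v_{g}\|_{2}\leq D^{14B+1}\rho$. If $h$ is the matrix of a second such walk, then
$$(gh-hg)v=\gamma_{h}v_{g}+gv_{h}-\gamma_{g}v_{h}-hv_{g}.$$
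The two singular values of $gh-hg$ are thus at most $2D^{8B}$ and $4D^{18B+1}\rho$. Hence
$$|\det(gh-hg)|\leq D^{26B+2}\rho<1.$$
This determinant is an integer, so it vanishes. By Lemma \ref{lem3}, the generators commute.

\emph{Step 4: one cycle satisfies all the constraints.} Fold $\Gamma$ until it is folded, adding the weights of identified edges. Folds respect layers and labels, preserve the analogues of (\ref{c2}) and (\ref{c3}), and do not increase the sum of the moduli of the imbalances. For each $w^{\tau}$ this sum is at most $B\xi$. By Step 3 and Lemma \ref{lem4}, each component now has at most one cycle.

The net weight across a cut is the sum of the imbalances on one side of it. An edge $e$ lying on no cycle is a cut by itself, so $|w^{\tau}(e)|\leq B\xi$. Two distinct edges $e,e'$ of the same cycle also form a cut, so
\begin{equation}\label{cut}
\big||w^{\tau}(e)|-|w^{\tau}(e')|\big|\leq B\xi.
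\end{equation}

Put $W=\sum_{\tau\in\mathcal{T}_{12}}w^{\tau}$. By (\ref{c4}), (\ref{small}) and (\ref{prony}), the sum of $W$ over the edges of layer $1$ is within $1/2$ of $1$. So some edge $e_{0}$ has $|W(e_{0})|\geq1/(2B)$. By (\ref{c3}) and (\ref{small}), for each $i<j$ there is $\tau=(i,j,a',a'')\in\mathcal{T}_{ij}$ with
$$|w^{\tau}(e_{0})|\geq\frac{1}{2Bq^{2}}>B\xi.$$
Thus $e_{0}$ lies on the unique cycle $K$ of its component. By (\ref{cut}), $w^{\tau}$ is nonzero on every edge of $K$. By (\ref{c2}), all edges of $K$ in layer $i$ have label $a'$, and all those in layer $j$ have label $a''$.

The cycle $K$ does not depend on $(i,j)$, so it uses at most one label in each layer. Two of its edges with a common tail or a common head would have the same layer, and hence the same label. This is impossible in a folded graph. Therefore $K$ is a directed cycle and meets every layer. Let $x_{l}$ be its label in layer $l$. Then $(x_{i},x_{j})\in E_{ij}$ for all $i<j$, and $\mathcal{E}$ is satisfiable.
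\end{proof}

The point $z_{1}$ in the proof of (2) is a root of an integer quadratic. If it is irrational, averaging $X$ with its conjugate gives a rational feasible matrix of rank at most $2k$ and of polynomial length. So the hardness below does not come from solutions that cannot be written down.

\begin{theorem}\label{the2}
Fix $\eta\in(0,1/2)$. For instances with $m\leq n\leq m^{1+\eta}$, it is NP-hard to distinguish between the following cases.\\
(1) Some feasible $X$ has $\rank(X)\leq m^{\eta}$ and $TL_{\alpha}^{\epsilon}(X)\leq2m^{\eta}$.\\
(2) Every feasible $X$ has rank $m$, $\sigma_{m}(X)>2^{-m^{5}}$ and $TL_{\alpha}^{\epsilon}(X)\geq m/3$.\\
The bounds on $TL_{\alpha}^{\epsilon}$ hold simultaneously for all $0\leq\alpha\leq m^{-5}$ and $0<\epsilon\leq2^{-m^{5}}$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{the1} with $q=3$ and $m=(10k)^{\lceil4/\eta\rceil}$. Then $k\leq m^{\eta}$, $n\leq162k^{3}m\leq m^{1+\eta}$ and $64(3km)^{4}\leq m^{5}$. This gives the claims on the rank and on $\sigma_{m}$.

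A singular value $t>0$ contributes $t^{\alpha}(t/(t+\epsilon))^{1/2-\alpha}$ to (\ref{tl}). For the matrix in Theorem \ref{the1}(2) we have $t\leq\sqrt{mn}\,21^{6m}\leq2^{m^{5}}$, so each contribution is at most $2$. In the unsatisfiable case $t\geq2^{-m^{5}}\geq\epsilon$, so each contribution is at least $2^{-3/2}>1/3$.
\end{proof}

The bound on $\sigma_{m}$ makes the theorem apply to iterative methods whose output is only approximately feasible. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns a rank-deficient matrix within distance $2^{-m^{5}}$ of the feasible set whenever $\opt\leq m^{\eta}$. We next turn to square matrices.

\begin{theorem}\label{the3}
Fix $\eta\in(0,1/2)$ and consider instances with $N\times N$ matrices.\\
(1) It is NP-hard to distinguish $\opt=1$ from $\opt\geq N^{1-2\eta}$.\\
(2) It is NP-hard under randomized reductions to distinguish $\opt\leq N^{\eta}$ from $\opt\geq N-N^{1/2+\eta}$.
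\end{theorem}

\begin{proof}
Let $\mathcal{F}\subset\mathbb{R}^{m\times n}$ be the feasible set constructed for Theorem \ref{the2}.

(1) Take $N=n$, and divide $Y\in\mathbb{R}^{n\times n}$ into $k\times k$ square blocks. Let $X_{l}$ consist of the first $m$ rows of the $l$th diagonal block. Call $Y$ feasible if $[X_{1},\dots,X_{k}]\in\mathcal{F}$. The zero matrix is not feasible.

In the satisfiable case, write the blocks of Theorem \ref{the1}(2) as $X_{l}=f_{l}g_{l}^{\top}$. Pad each $f_{l}$ with zeros to length $n/k$, and concatenate to obtain $f,g\in\mathbb{R}^{n}$. Then $fg^{\top}$ is feasible. In the unsatisfiable case, every feasible $Y$ has
$$\rank(Y)\geq\max_{l}\rank(X_{l})\geq m/k\geq m^{1-\eta}\geq n^{1-2\eta}.$$

(2) Take $N=m$, $s=\lfloor\sqrt{2n}\rfloor+1\leq m$ and $\nu=\dim\mathcal{F}+nm$. Draw the entries of $Q\in\mathbb{Z}^{n\times m}$ independently and uniformly from a set of at least $3(2m)^{\nu}$ integers of polynomial length. The new feasible set is $\{XQ:X\in\mathcal{F}\}$. In the satisfiable case it contains a matrix of rank at most $k$.

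In the unsatisfiable case, consider the complex variety of pairs $(X,Q)$ with $X$ in the complexification of $\mathcal{F}$ and $\rank(XQ)\leq m-s$. It is defined by polynomials of degree at most $2m$ in $\nu$ variables. By the B\'ezout inequality \cite{heintz}, the degrees of its components add up to at most $(2m)^{\nu}$.

If $\rank(X)=m$, then $Q\mapsto XQ$ is onto $\mathbb{C}^{m\times m}$, so the fiber over $X$ has dimension $nm-s^{2}$. Every component that meets the open set $\{\rank(X)=m\}$ thus has dimension at most $2n+nm-s^{2}<nm$. Projection does not increase degree, and a proper subvariety lies in a hypersurface of no larger degree. Hence the projections of these components to the space of $Q$ lie in a hypersurface of degree at most $(2m)^{\nu}$. By the Schwartz--Zippel lemma \cite{schwartz}, $Q$ avoids it with probability at least $2/3$. In that event every $X\in\mathcal{F}$ has
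$$\rank(XQ)\geq m-\sqrt{2n}\geq m-m^{1/2+\eta}.$$
\end{proof}

\section{Rank one versus almost full rank}\label{section4}
Theorem \ref{the1} gives the gap $k$ versus $m$. In this section, we obtain the gap $1$ versus $m-k+1$. The matrices are now very wide, and the reduction is polynomial in $q$ only.

\begin{theorem}\label{the4}
Given a constraint system $\mathcal{E}$ and an integer $m>k$, one can compute in time $m^{O(k)}q^{O(1)}$ an instance of the problem (AMRM) with $m$ rows such that $\opt=1$ if $\mathcal{E}$ is satisfiable, and $\opt>m-k$ otherwise.
\end{theorem}

\begin{proof}
We use polynomials in $x=(x_{1},\dots,x_{k})$. Put $\phi_{0}=1$ and
$$\ell_{h}(x)=\sum_{i=1}^{k}h^{i-1}x_{i},\qquad\phi_{h}=\ell_{h}^{\,h}\qquad(1\leq h<m).$$
Any $k$ of the forms $\ell_{h}$ are linearly independent, by Vandermonde's determinant.

The unknowns are real functionals $y^{\tau}$, $\tau\in\mathcal{T}$, on the polynomials of degree at most $(k+1)m$. For $\tau=(i,j,a',a'')$ and $\deg f<km$ we require
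\begin{equation}\label{d1}
y^{\tau}((x_{i}-a')f)=y^{\tau}((x_{j}-a'')f)=0.
\end{equation}
With $y=\sum_{\tau\in\mathcal{T}_{12}}y^{\tau}$, we also require
\begin{equation}\label{d2}
\sum_{\tau\in\mathcal{T}_{ij}}y^{\tau}=y\quad(i<j),\qquad y(1)=1.
\end{equation}
A feasible matrix has a row for each $h=0,\dots,m-1$. It has a column for each pair $(\tau,f)$, where $f$ is a monomial of degree at most $km$. Its entries are $y^{\tau}(\phi_{h}f)$. The construction takes the stated time, and row $0$ is nonzero by (\ref{d2}).

Suppose that $x^{\ast}$ satisfies $\mathcal{E}$. Let $y^{\tau}$ be evaluation at $x^{\ast}$ if $\tau=(i,j,x_{i}^{\ast},x_{j}^{\ast})$, and zero otherwise. Then (\ref{d1}) and (\ref{d2}) hold, and all columns are multiples of $(\phi_{h}(x^{\ast}))_{h}$. So $\opt=1$.

Conversely, suppose that a feasible matrix has rank at most $m-k$. Elimination in its left kernel gives distinct indices $h_{1},\dots,h_{k}$ and polynomials
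$$p_{\mu}\in\phi_{h_{\mu}}+\mathrm{span}\{\phi_{h}:h<h_{\mu}\},\qquad\mu\in[k],$$
such that $y^{\tau}(p_{\mu}f)=0$ whenever $\deg f\leq km$. No $h_{\mu}$ is $0$, since row $0$ is nonzero.

In the coordinates $t_{\mu}=\ell_{h_{\mu}}(x)$, the polynomial $p_{\mu}$ is $t_{\mu}^{h_{\mu}}$ plus terms of lower total degree. The leading monomials are pairwise coprime. So the $p_{\mu}$ form a Gr\"obner basis of the ideal $I$ that they generate, for a graded monomial order \cite[Ch.~2]{cox}. Consequently $R=\mathbb{C}[x]/I$ is finite dimensional, and every $f$ has a normal form $\bar{f}$ of degree at most $\sum_{\mu}(h_{\mu}-1)<km$.

Extend the functionals to complex coefficients, and define $\tilde{y}^{\tau}$ on $R$ by $\tilde{y}^{\tau}(f+I)=y^{\tau}(\bar{f})$. Division in a graded order does not increase degrees, so $\tilde{y}^{\tau}(f+I)=y^{\tau}(f)$ when $\deg f\leq km$. Applying (\ref{d1}) to normal forms shows that $\tilde{y}^{\tau}$ vanishes on $(x_{i}-a')R$ and on $(x_{j}-a'')R$. The relations (\ref{d2}) also pass to $R$.

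The algebra $R$ is a product of local algebras, one for each zero $\zeta\in\mathbb{C}^{k}$ of $I$. Let $1=\sum_{\zeta}e_{\zeta}$ be the corresponding decomposition into idempotents. Since $\tilde{y}(1)=1$, some $\zeta$ has $\tilde{y}(e_{\zeta})\neq0$. For each $i<j$, there is then $\tau=(i,j,a',a'')\in\mathcal{T}_{ij}$ with $\tilde{y}^{\tau}(e_{\zeta})\neq0$. If $\zeta_{i}\neq a'$, then $x_{i}-a'$ is invertible in the local algebra at $\zeta$. This would give $e_{\zeta}\in(x_{i}-a')R$, a contradiction. So $\zeta_{i}=a'$, and likewise $\zeta_{j}=a''$. Thus $\zeta$ satisfies $\mathcal{E}$.
\end{proof}

\section{Optimal approximation algorithm for the problem (AMRM)}\label{section5}
In this section, we show that the cases not excluded by Theorems \ref{the1} and \ref{the4} are solvable in polynomial time. The algorithm treats a small kernel as the unknown, as Kipnis and Shamir do \cite{kipnis}.

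Let $r,s\geq1$ and $r+s\leq m$. Write $X_{\mathrm{top}}$ for the first $r+s$ rows of $X$. For $J\subset[r+s]$ with $|J|=s$ and $c\in\mathbb{R}^{rs}$, let $C_{J}(c)$ be the $s\times(r+s)$ matrix with the identity in the columns $J$ and the entries of $c$ elsewhere.

\begin{algorithm}[h!]
\caption{: Kernel search}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: $\mathcal{A}$, $b$, $r$, $s$.
\FOR{each $J\subset[r+s]$ with $|J|=s$}
\STATE Search for $c\in\mathbb{R}^{rs}$ such that the linear system $\mathcal{A}(X)=b$, $C_{J}(c)X_{\mathrm{top}}=0$ is solvable.
\STATE If there is one, \textbf{return} a solution $X$.
\ENDFOR
\STATE \textbf{return} ``$\opt>r$''.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{the5}
Algorithm \ref{alg} can be run in time $L^{O(rs)}$. It either returns a feasible matrix of rank at most $m-s$, with real algebraic entries, or correctly reports that $\opt>r$.
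\end{theorem}

\begin{proof}
A returned matrix has $s$ independent relations among its rows. If a feasible $X$ has rank at most $r$, the left kernel of $X_{\mathrm{top}}$ contains an $s$-dimensional subspace. This subspace is the row space of some $C_{J}(c)$, so the search succeeds.

For fixed $J$, write the linear system as $M(c)\mathrm{vec}(X)=\beta$. It is solvable exactly when $M(c)$ and $[M(c),\beta]$ have equal ranks. The rank of a real matrix $Z$ is determined by which coefficients of the characteristic polynomial of $Z^{\top}Z$ vanish. So solvability depends only on the signs of $O(mn)$ polynomials of degree $O(mn)$ in $rs$ variables. These polynomials can be computed by interpolation in time $L^{O(rs)}$.

Given $P$ integer polynomials of degree at most $\delta$ in $\nu$ variables, a real algebraic point in every realizable sign condition can be computed in time $(P\delta)^{O(\nu)}$ times a polynomial in the coefficient length \cite[Ch.~13]{basu}. Each point lies in a number field of degree $\delta^{O(\nu)}$. This finds $c$ if it exists, and linear algebra over its field finds $X$. There are at most $2^{r+s}$ sets $J$.
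\end{proof}

\begin{theorem}\label{the6}
Assume $\mathrm{FPT}\neq\mathrm{W}[1]$. Let $r(m),s(m)\geq1$ be computable integer functions with $r(m)+s(m)\leq m$ for $m\geq2$. Then $\opt\leq r(m)$ can be distinguished from $\opt>m-s(m)$ in polynomial time if and only if both $r$ and $s$ are bounded.
\end{theorem}

\begin{proof}
Suppose that $r\leq\bar{r}$ and $s\leq\bar{s}$. If $m\geq\bar{r}+\bar{s}$, run Algorithm \ref{alg} with $\bar{r},\bar{s}$. For the finitely many smaller $m$, run it with $r(m),s(m)$. It returns a matrix in the first case of the theorem and cannot do so in the second.

Conversely, suppose that a polynomial-time algorithm exists, and let $\mathcal{E}$ be a constraint system. If $r$ is unbounded, find $m$ with $r(m)\geq k$ and apply Theorem \ref{the1}. If $s$ is unbounded, find $m$ with $s(m)\geq k$ and apply Theorem \ref{the4}. In both cases $m$ is a computable function of $k$. So satisfiability of $\mathcal{E}$ is decided in time $f(k)q^{O(1)}$, and $\mathrm{FPT}=\mathrm{W}[1]$.
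\end{proof}

In particular, for each constant $s$ and all $m\geq2s$, the approximation ratio $m-s$ is attainable. For $b\neq0$, run Algorithm \ref{alg} with $r=1$, and return any feasible matrix if it reports $\opt>1$. By Theorem \ref{the6}, no ratio $m-s(m)$ with computable unbounded $s$ is attainable unless $\mathrm{FPT}=\mathrm{W}[1]$.

Taking $m=k+1$ in Theorems \ref{the1} and \ref{the4} also shows that, under ETH, the exponent $O(rs)$ in Theorem \ref{the5} cannot be improved to $o(rs)$ when $s=1$ or $r=1$.

\section{Conclusion}\label{section6}
We have determined the approximability of the problem (AMRM) in terms of the smaller dimension $m$. Assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, a polynomial-time algorithm can guarantee to save a constant number of ranks when the optimum is bounded, and no more. When the optimum may be as large as $m^{\eta}$, saving a single rank is NP-hard. This holds whatever surrogate is used, so any useful polynomial-time guarantee for a nonconvex strategy needs a hypothesis on the data.

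The results have three limitations. The tolerance in Theorem \ref{the2} is exponentially small. The hard instances are not matrix completion instances, and we claim no RIP for them. For square matrices with a rank-one solution, we do not decide whether a feasible matrix of rank $n/2$ can be found in polynomial time.

\end{document}
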